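# Wavelet Shrinkage for Inverting the Radon Transform from Finitely Many Noisy Projections

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Lucier bounded the error of wavelet-vaguelette shrinkage on the critical Besov spaces $B^\beta_{p,p}$, where $\beta=3/p-3/2$ for the planar Radon transform. Their analysis treats the data as known in every direction. We remove this assumption. For $0<p<2$, consider the uniformly bounded images in a ball of this space that are supported in the unit square. Suppose that they are observed in $n$ equally spaced directions, in Gaussian white noise of overall level $0\le\sigma\le1/2$. We prove that the minimax mean square error has the exact order
$$
\Big(\sigma\sqrt{\log(1/\sigma)}+n^{-\max(2/p,\,3/2)}\Big)^{2-p},
$$
and that no other fixed choice of $n$ directions gives a smaller order. With sufficiently smooth wavelets and known class parameters, one shrinkage step attains this order when $p\ge1$, and $O(\log 2n)$ steps attain it when $p<1$. Consequently, the full-data rate is reached precisely when $n$ is at least of order $(\sigma\sqrt{\log(1/\sigma)})^{-\min(p/2,\,2/3)}$.

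*Index Terms*—Radon transform, wavelet shrinkage, sparse-angle tomography, aliasing, Besov spaces, minimax rates.

## I. INTRODUCTION

A scanner measures the Radon transform $\mathcal Rf$ of an image $f$ with noise, and in finitely many directions only. Reconstruction therefore meets two obstacles. Inversion amplifies the noise, and some nonzero images, called *ghosts*, have vanishing projections in all the measured directions.

The wavelet theory of tomography was built to handle the first obstacle. In the model $Y=\mathcal Rf+\sigma W$, with $W$ white noise, Donoho [4] computed wavelet coefficients of $f$ by pairing $Y$ with *vaguelettes*, and then shrank them. He obtained optimal rates on Besov balls with $\beta>3/p-3/2$. Lee and Lucier [6] treated the borderline
$$
\beta=\frac3p-\frac32,\qquad 0<p<2. \tag{1}
$$
For a bounded image $f$ supported in the unit square, they shrink the coefficients at scale $2^{-k}$ by $\gamma2^{k/2}$, with an explicit $\gamma$. Their main estimate, specialized to the Radon transform, has the form
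$$
E\|f_m-\tilde f\|_{L^2}^2\le C\,|f|_{B^\beta_{p,p}}^p\Big(\sigma\sqrt{\log(1/\sigma)}\Big)^{2-p}, \tag{2}
$$
where $f_m$ is the part of $f$ at levels below $m$. Johnstone and Paul [5] showed that this order, including the logarithm, is minimax in the associated sequence model.

Two errors are explicitly left out of (2); see [6, Section VIII]. One is the truncation error $f-f_m$. The other comes from computing vaguelette coefficients from sampled data. Thus (2) does not say how many projections are needed. The experiments of [6] use $2^m$ directions, a number proportional to $1/\sigma$ in the scaling of that paper.

In this paper we bound the whole error for data in $n$ directions. Put
$$
\delta_n=n^{-\max(2/p,\,3/2)},\qquad \varepsilon=\sigma\sqrt{\log(1/\sigma)}+\delta_n, \tag{3}
$$
where the first term of $\varepsilon$ is zero if $\sigma=0$. We work on a Besov ball (1) of uniformly bounded images supported in the unit square. The uniform bound is needed only for $p>4/3$.

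- Theorem 1 shows that, with equally spaced directions, a shrinkage method has mean square error at most $C\varepsilon^{2-p}$.
- Theorem 2 shows that, with any $n$ fixed directions, every method has worst-case mean square error at least $c\varepsilon^{2-p}$.

Both hold for all $n\ge1$ and $0\le\sigma\le1/2$. Angular sampling therefore acts like additional noise of size $\delta_n$. The rate (2) survives with roughly $\sigma^{-p/2}$ directions when $p\le4/3$, and with roughly $\sigma^{-2/3}$ directions when $p\ge4/3$. Neither count can be lowered.

The upper bound rests on an estimate for the aliasing error of filtered backprojection. This error is not small as an operator on $L^2$. However, for $1\le p\le4/3$ it maps the critical Besov space into its dual with norm $O(n^{2-4/p})$. Its large coefficients are therefore few, and shrinkage removes the others. For the lower bound we construct, for arbitrary directions, an exact and compactly supported ghost concentrated along a strip of width about $1/n$.

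Reconstruction from finitely many projections has a long history. Ghosts were studied by Smith, Solmon, and Wagner [14], Logan [7], and Louis [8]. The Sobolev-space analysis of Natterer [10], [11] gives errors of order $n^{-t}$ for images with $t$ derivatives in $L^2$. Our class has such smoothness with $2t=(2-p)\max(1/p,3/2)$, so that approach leads to (3) with $1/p$ in place of $2/p$. For $p\ge4/3$ this is already the order of our sampling term, and we show that it is sharp. For $p<4/3$ our sampling term is smaller by a power of $n$, and for $p\le2/3$ the exponent is doubled.

More recent work uses sparsity and random directions. Alberti, Felisi, Santacesaria, and Trapasso [1] recover wavelet-sparse images stably from a number of random angles proportional to the sparsity, up to logarithmic factors. Bubba, Burger, Helin, and Ratti [2] and Rastogi, Bubba, Helin, and Ratti [13] give rates for convex and $\ell^1$ regularization under random sampling and source conditions. The latter paper includes lower bounds for its classes of distributions. We know of no earlier matching bounds, jointly in $n$ and $\sigma$, on the spaces (1).

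Several of our tools are borrowed. Interpolating between a pointwise kernel bound and an $L^2$ bound is the device of Tomas [15]. Iterated shrinkage for inverse problems was analyzed by Daubechies, Defrise, and De Mol [3], and decreasing thresholds under a coherence condition by Maleki [9]. Producing ghosts from a polynomial that vanishes on the measured frequency lines is classical [14].

## II. PRELIMINARIES

Images are real valued, and $\Omega=[0,1]^2$. We write $A\asymp B$ if $cB\le A\le CB$. Constants may depend on the wavelets and on the parameters $p,M,H$ of Section III. They never depend on $n$, $\sigma$, or the directions.

Let $\hat f(\xi)=\int e^{-2\pi i\xi\cdot x}f(x)\,dx$ and $e_\theta=(\cos\theta,\sin\theta)$. The *projection* $\mathcal R_\theta f(s)$ is the integral of $f$ over the line $x\cdot e_\theta=s$. The Fourier slice theorem [11] states that
$$
\widehat{\mathcal R_\theta f}(\omega)=\hat f(\omega e_\theta). \tag{4}
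$$
If $f$ is supported in a disc of radius $\rho$, the Cauchy–Schwarz inequality gives
$$
\|\mathcal R_\theta f\|_{L^2(\mathbb R)}^2\le2\rho\,\|f\|_{L^2}^2. \tag{5}
$$

The *shrinkage operator* is $S_\gamma(x)=\operatorname{sign}(x)(|x|-\gamma)_+$. It satisfies
$$
|S_\gamma(u+x)-u|\le\min(|u|,2\gamma)+(|x|-\gamma)_+. \tag{6}
$$
Indeed, if $|x|\le\gamma$, then $S_\gamma(u+x)$ lies between $0$ and $u$, and within $2\gamma$ of $u$. The general case follows because $S_\gamma$ is 1-Lipschitz.

For a $\pi$-periodic function $I\in C^2$, the standard error bounds for the trapezoidal rule are
$$
\Big|\frac\pi n\sum_{\nu=1}^nI\Big(\frac{\pi\nu}n\Big)-\int_0^\pi I\,d\theta\Big|\le\Big(\frac\pi n\Big)^j\int_0^\pi|I^{(j)}|\,d\theta,\qquad j=1,2. \tag{7}
$$

## III. WAVELETS AND BESOV SPACES

Fix $p$ and $\beta$ as in (1), and an integer $R\ge5$ with $R>\beta$. We use compactly supported, orthonormal, tensor-product Daubechies wavelets $\psi^{(1)},\psi^{(2)},\psi^{(3)}$ of class $C^R$. They are orthogonal to polynomials of degree at most $R$. The scaling function is denoted by $\psi^{(0)}$.

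For $\lambda=(k,j,i)$, with $k\ge0$ and $j\in\mathbb Z^2$, put
$$
\psi_\lambda(x)=2^k\psi^{(i)}(2^kx-j),\qquad x_\lambda=2^{-k}j.
$$
The value $i=0$ is used only when $k=0$. Let $\Lambda_k$ be the set of indices of level $k$ for which the support of $\psi_\lambda$ meets $\Omega$. Then $\#\Lambda_k\le C4^k$, and all these supports lie in one fixed disc. Throughout, $\lambda$ has level $k$ and $\mu$ has level $l$.

For $f\in L^2$ supported in $\Omega$, set
$$
c_\lambda=\langle f,\psi_\lambda\rangle,\qquad u_\lambda=2^{-k/2}c_\lambda.
$$
For a sequence $v$, let $v_k$ be its restriction to $\Lambda_k$, and let $|v_k|_r$ be the ordinary $\ell^r$ norm. Define
$$
\|v\|_r=\Big(\sum_{k\ge0}2^k|v_k|_r^r\Big)^{1/r},\qquad \|v\|_\infty=\sup_\lambda|v_\lambda|.
$$
Since the weights are at least one, $\|v\|_r$ decreases as $r$ increases. By orthonormality, $\|f\|_{L^2}=\|u\|_2$.

As in [6], we define the Besov norm through wavelet coefficients. Because of (1), it takes the form
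$$
\|f\|_{B^\beta_{p,p}}^p=\sum_k2^{k(\beta+1-2/p)p}|c_k|_p^p=\|u\|_p^p.
$$
We have $R>\beta>2(1/p-1)_+$, so this norm has the equivalent description
$$
\|f\|_{B^\beta_{p,p}}^p\asymp\|f\|_{L^p}^p+\int_{|h|\le1}\|\Delta_h^Rf\|_{L^p}^p\,|h|^{-\beta p-2}\,dh, \tag{8}
$$
where $\Delta_h^R$ is the difference of order $R$. See [16, Section 2.5.12] and [17, Theorem 1.64].

Our class of images is
$$
\mathcal F=\big\{f\in L^2:\ \operatorname{supp}f\subset\Omega,\ \ \|f\|_{B^\beta_{p,p}}\le M,\ \ \|f\|_{L^\infty}\le H\big\}.
$$
Here $0<M<\infty$ and $0<H\le\infty$, and **we require $H<\infty$ when $p>4/3$**. Put
$$
\kappa=1/p\quad\text{if }p\le4/3,\qquad\qquad \kappa=3/2\quad\text{if }p>4/3.
$$
Every $f\in\mathcal F$ satisfies $|u_\lambda|\le M2^{-k/p}$ and $|u_\lambda|\le CH2^{-3k/2}$. Hence
$$
|u_\lambda|\le C2^{-k\kappa}. \tag{9}
$$
We shall also use the elementary bound
$$
\sum_\lambda2^k\min(|u_\lambda|,t)^r\le M^pt^{r-p},\qquad r\ge p,\ t>0. \tag{10}
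$$

## IV. DISCRETIZATION AND NOISE MODEL

Given directions $\theta_1,\dots,\theta_n$, we observe
$$
Y_\nu=\mathcal R_{\theta_\nu}f+\sigma\sqrt{n/\pi}\;W_\nu,\qquad\nu=1,\dots,n, \tag{11}
$$
where the $W_\nu$ are independent white noises on $\mathbb R$. The noise in (11) is white of level $\sigma$ for the inner product
$$
[F,G]_n=\frac\pi n\sum_{\nu=1}^n\int F_\nu(s)G_\nu(s)\,ds.
$$
This is a Riemann sum for the inner product used in [6]. So $\sigma$ has the same meaning as there, and changing $n$ divides a fixed total exposure among more or fewer directions.

Until Section VII we take $\theta_\nu=\pi\nu/n$.

The vaguelettes of the Radon transform [4], [6] are given by
$$
\widehat{U_\mu(\theta,\cdot)}(\omega)=2^{-l/2}|\omega|\,\hat\psi_\mu(\omega e_\theta).
$$
We compute $y_\mu=[Y,U_\mu]_n$. Up to the factor $2^{-l/2}$, this is a wavelet coefficient of the filtered backprojection of the data.

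To describe its mean, define
$$
I_{g,h}(\theta)=\int_{\mathbb R}|\omega|\,\hat g(\omega e_\theta)\overline{\hat h(\omega e_\theta)}\,d\omega,\qquad
D(g,h)=\frac\pi n\sum_\nu I_{g,h}(\theta_\nu)-\int_0^\pi I_{g,h}\,d\theta
$$
for finite sums of wavelets $g$ and $h$. The function $I_{g,h}$ is real, symmetric in $g$ and $h$, and $\pi$-periodic. By polar coordinates, its integral over $[0,\pi]$ is $\langle g,h\rangle$. Put
$$
D_{\mu\lambda}=D(\psi_\lambda,\psi_\mu),\qquad K_{\mu\lambda}=2^{(k-l)/2}D_{\mu\lambda}.
$$
We call $K$ the *aliasing matrix*. By (5), we may project the wavelet expansion of $f$ term by term. Then (4) gives
$$
y_\mu=u_\mu+(Ku)_\mu+\sigma z_\mu. \tag{12}
$$
The $z_\mu$ are centered Gaussian variables, and a change of variable shows that
$$
\operatorname{Var}z_\mu\le c_*:=\pi\max_i\sup_\theta\int\omega^2|\hat\psi^{(i)}(\omega e_\theta)|^2\,d\omega. \tag{13}
$$
We shall need nothing about their correlations. The model analyzed in [6] is (12) with $K=0$.

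## V. ALIASING ESTIMATES

Let $D^{l,k}$ be the block of $(D_{\mu\lambda})$ with rows in $\Lambda_l$ and columns in $\Lambda_k$. For $r\geq1$, let $r'$ be the conjugate exponent.

**Lemma 1.** *Let $1\le r\le2$ and $T=2^{\min(k,l)}$. Then*
$$
|D^{l,k}v|_{r'}\le C\,2^{-|k-l|}\,\frac{T^{2/r'}}n\,\min\Big(1,\frac Tn\Big)\,|v|_r. \tag{14}
$$

*Proof.* By the Riesz–Thorin theorem it suffices to treat $r=1$ and $r=2$. In both cases, symmetry allows us to assume $k\ge l$. Put $\rho=2^{l-k}$.

*The case $r=1$.* We must bound a single entry. Let $\lambda$ and $\mu$ have types $i$ and $i'$, and write $I=I_{\psi_\lambda,\psi_\mu}$. Rescaling $\omega$ by $T$ gives
$$
I(\theta)=\rho\,F(\theta,s(\theta)),\qquad s(\theta)=Te_\theta\cdot(x_\lambda-x_\mu),
$$
where
$$
F(\theta,s)=\int|\omega|\,\Psi(\theta,\omega)e^{-2\pi i\omega s}\,d\omega,\qquad
\Psi(\theta,\omega)=\hat\psi^{(i)}(\rho\omega e_\theta)\overline{\hat\psi^{(i')}(\omega e_\theta)}.
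$$
Every derivative of each $\hat\psi^{(i)}$ is $O((1+|\xi|)^{-5})$. Therefore, uniformly in $\rho\le1$,
$$
|\partial_\theta^{j_1}\partial_\omega^{j_2}\Psi|\le C(1+|\omega|)^{j_1-5},\qquad j_1,j_2\le2.
$$
It follows that all derivatives of $F$ of order at most two are bounded. The functions $|\omega|\omega\Psi$ and $|\omega|\omega^2\Psi$ have two integrable derivatives in $\omega$, so integration by parts gives
$$
|F_s|+|F_{ss}|\le C(1+s^2)^{-1}.
$$

Next, $|s'|+|s''|\le CT$. The function $s$ has at most two intervals of monotonicity in $[0,\pi]$, and hence
$$
\int_0^\pi\frac{|s'(\theta)|}{1+s(\theta)^2}\,d\theta\le2\pi.
$$
From the identities
$$
I'=\rho(F_\theta+F_ss'),\qquad I''=\rho\big(F_{\theta\theta}+2F_{\theta s}s'+F_ss''+F_{ss}(s')^2\big)
$$
we obtain $\int_0^\pi|I'|\le C\rho$ and $\int_0^\pi|I''|\le C\rho T$. By (7),
$$
|D_{\mu\lambda}|\le C\rho\min(n^{-1},Tn^{-2}),
$$
which is (14) for $r=1$.

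*The case $r=2$.* Let $g=\sum_{\Lambda_k}v_\lambda\psi_\lambda$ and $h=\sum_{\Lambda_l}w_\mu\psi_\mu$, with $|v|_2=|w|_2=1$. Let $L=x_1\partial_2-x_2\partial_1$ be the generator of rotations. Rotations commute with the Fourier transform, so $\partial_\theta[\hat g(\omega e_\theta)]=\widehat{Lg}(\omega e_\theta)$. For $j=1,2$, Leibniz's rule and polar coordinates give
$$
\int_0^\pi|I_{g,h}^{(j)}|\,d\theta\le\sum_{t=0}^j\binom jt\int_{\mathbb R^2}|\widehat{L^tg}|\,|\widehat{L^{j-t}h}|\,d\xi. \tag{15}
$$

The supports at any one level have bounded overlap and lie in a fixed disc. Thus, for $t\le2$ and $N\in\{0,3\}$,
$$
\big\||\xi|^N\widehat{L^tg}\big\|_{L^2}\le C2^{k(t+N)}, \tag{16}
$$
and the same holds for $h$ with $l$ in place of $k$. If $k=l$, the right side of (15) is therefore at most $CT^j$.

Suppose that $k>l$, so that $k\ge1$. The operator $L$ is antisymmetric and does not raise the degree of a polynomial. Hence $L^t\psi_\lambda$ is orthogonal to polynomials of degree at most two. Let $Q_\lambda$ be a square of side $C2^{-k}$ that contains its support. For a Schwartz function $\phi$, Poincaré's inequality yields
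$$
|\langle L^t\psi_\lambda,\phi\rangle|\le C2^{k(t-3)}\|\nabla^3\phi\|_{L^2(Q_\lambda)}.
$$
Summing over $\lambda$, and using bounded overlap and duality, we find
$$
\big\||\xi|^{-3}\widehat{L^tg}\big\|_{L^2}\le C2^{k(t-3)}.
$$
Combine this with (16) for $h$, taking $N=3$. Each integral on the right of (15) is then at most
$$
C2^{k(t-3)}2^{l(j-t+3)}=CT^j\rho^{3-t}\le CT^j\rho.
$$
For all $k\geq l$, (7) now gives $|D(g,h)|\le C\rho\min(T/n,T^2/n^2)$. This is (14) for $r=2$. ∎

The levels can be summed with no logarithmic loss.

**Lemma 2.** *For $1\le r\le4/3$,*
$$
\|Kv\|_{r'}\le Cn^{2-4/r}\|v\|_r. \tag{17}
$$
*In particular, there is a constant $C_0\ge1$, depending only on the wavelets, such that*
$$
\|Kv\|_\infty\le C_0n^{-2}\|v\|_1. \tag{18}
$$

*Proof.* Put $b_k=2^{k/r}|v_k|_r$. We apply (14), using $T\le2^k$ and
$$
2^{l/r'}2^{(k-l)/2}\le2^{k/r'}2^{|k-l|/2}.
$$
Since $3/r'-1/r=3-4/r$, we obtain
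$$
2^{l/r'}|(Kv)_l|_{r'}\le\frac Cn\sum_k2^{-|k-l|/2}\,2^{k(3-4/r)}\min(1,2^k/n)\,b_k.
$$
The exponent $3-4/r$ lies in $[-1,0]$. Therefore $2^{k(3-4/r)}\min(1,2^k/n)\le n^{3-4/r}$ for every $k$. Young's convolution inequality gives
$$
\|Kv\|_{r'}\le Cn^{2-4/r}|b|_{r'}\le Cn^{2-4/r}|b|_r=Cn^{2-4/r}\|v\|_r.\qquad∎
$$

## VI. ERROR ESTIMATES

We first choose the parameters. Let
$$
a=\sqrt{8c_*\log(1/\sigma)},\qquad \gamma=4a\sigma+(8C_0)^{1/p}M\delta_n, \tag{19}
$$
with $a\sigma=0$ if $\sigma=0$. Then $\gamma\asymp\varepsilon$. Let $m$ be the least nonnegative integer such that $M2^{-m\kappa}\le\gamma$.

For $p\ge1$ we use one shrinkage step:
$$
\tilde f=\sum_{l<m}\sum_{\mu\in\Lambda_l}2^{l/2}S_\gamma(y_\mu)\,\psi_\mu. \tag{20}
$$
This is the rule of [6], with the angular integral replaced by a sum and with a term for aliasing added to the shrinkage parameter. For convenience, the coarsest coefficients are also shrunk.

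For $p<1$ we iterate. Put
$$
\gamma_j=\max\big(\gamma,\ 2^{1-j}C_0Mn^{-2}\big),
$$
and let $J$ be the least $j\ge0$ with $\gamma_j=\gamma$. Then $J\le C\log 2n$. Starting from $v^0=0$, define
$$
v^{j+1}_\mu=S_{\gamma_j}\big(y_\mu-(Kv^j)_\mu\big)\quad(l<m),\qquad v_\mu^{j+1}=0\quad(l\ge m). \tag{21}
$$
Each step adds the filtered backprojection of the current residual to the current image, and then shrinks. We let $\tilde f$ be the $L^2$ projection of $\sum_\mu2^{l/2}v^{J+1}_\mu\psi_\mu$ onto the ball $\|g\|_{L^2}\le M$.

**Theorem 1.** *Let $0<p<2$, and let $\mathcal F$ and the wavelets be as in Section III. For all $n\ge1$ and $0\le\sigma\le1/2$, with equally spaced directions,*
$$
\sup_{f\in\mathcal F}E\|f-\tilde f\|_{L^2}^2\le C\Big(\sigma\sqrt{\log(1/\sigma)}+n^{-\max(2/p,\,3/2)}\Big)^{2-p}.
$$

*Proof.* For later use we allow an additional deterministic error in (12). We assume only that, for $l<m$,
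$$
y_\mu=u_\mu+(Ku)_\mu+\zeta_\mu,\qquad\zeta_\mu=\sigma z_\mu+b_\mu,\qquad|b_\mu|\le\gamma/4, \tag{22}
$$
where the $z_\mu$ are centered Gaussian variables satisfying (13).

If $\sigma>0$, then $P(|z_\mu|>t)\le2e^{-t^2/(2c_*)}$ and $e^{-a^2/(2c_*)}=\sigma^4$. Hence
$$
P(|z_\mu|>a)\le2\sigma^4,\qquad E(|z_\mu|-a)_+^2\le4c_*\sigma^4. \tag{23}
$$
The choice of $m$ also gives $2^m\le C\sigma^{-1/\kappa}$. If $\sigma=0$, the probabilistic terms below are absent.

*The range $1\le p<2$.* By (9) and (10), the levels $k\ge m$ contribute at most $C\gamma^{2-p}$ to the squared error. For the other levels, (6) gives
$$
E\sum_{l<m}\sum_{\mu\in\Lambda_l}2^l|S_\gamma(y_\mu)-u_\mu|^2\le3(S_1+S_2+S_3),
$$
where, with all sums over the indices of level $l<m$,
$$
S_1=\sum2^l\min(|u_\mu|,2\gamma)^2,\qquad
S_2=\sum2^lE(|\zeta_\mu|-\gamma/2)_+^2,
$$
$$
S_3=\sum2^l\big(|(Ku)_\mu|-\gamma/2\big)_+^2.
$$

For $S_1$, (10) gives $S_1\le M^p(2\gamma)^{2-p}$.

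For $S_2$, we have $(|\zeta_\mu|-\gamma/2)_+\le\sigma(|z_\mu|-a)_+$. Since $\kappa\ge3/4$, we also have $8^m\le C\sigma^{-4}$. By (23),
$$
S_2\le C8^m\sigma^6\le C\sigma^2\le C\gamma^{2-p}.
$$

For $S_3$ there are three cases.

If $p=1$, then (18) and (19) give $\|Ku\|_\infty\le C_0Mn^{-2}\le\gamma/2$. Thus $S_3=0$.

If $1<p\le4/3$, then $n^{2-4/p}=\delta_n^{2-p}\le C\gamma^{2-p}$. Since $p'>2$, (17) gives
$$
S_3\le(\gamma/2)^{2-p'}\|Ku\|_{p'}^{p'}\le C\gamma^{2-p'+(2-p)p'}=C\gamma^{2-p}.
$$

If $p>4/3$, then $\gamma\ge Mn^{-3/2}$, so every level $l<m$ satisfies $2^l\le n$. Put $\eta=3(2-p)/4$, which is less than $1/2$. By (9) and (10),
$$
|c_k|_2^2=2^k|u_k|_2^2\le C2^{-2k\eta}.
$$
Apply (14) with $r=2$ and $T\le2^l$. This yields
$$
2^{l/2}|(Ku)_l|_2\le C\frac{2^l}n\sum_k2^{-|k-l|}2^{-k\eta}\le C\frac{2^{l(1-\eta)}}n.
$$
Squaring and summing over $2^l\le n$, we get
$$
S_3\le Cn^{-2\eta}=C\delta_n^{2-p}\le C\gamma^{2-p}.
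$$
This proves the theorem for $p\ge1$.

*The range $0<p<1$.* Consider the event on which $|z_\mu|\le a$ at all levels below $m$. On this event $|\zeta_\mu|\le\gamma/2$. Since $\kappa>1$, its complement has probability at most $C4^m\sigma^4\le C\sigma^2$. We always have $\|f-\tilde f\|_{L^2}\le2M$, so the complement contributes at most $C\sigma^2$ to the mean square error.

On the event, we prove by induction that
$$
\|K(u-v^j)\|_\infty\le\gamma_j/2. \tag{24}
$$
For $j=0$, this follows from (18) and $\|u\|_1\le\|u\|_p\le M$.

Assume (24) for some $j$. The argument of $S_{\gamma_j}$ in (21) is
$$
u_\mu+(K(u-v^j))_\mu+\zeta_\mu,
$$
which differs from $u_\mu$ by at most $\gamma_j$. By (6),
$$
|u_\mu-v^{j+1}_\mu|\le\min(|u_\mu|,2\gamma_j) \tag{25}
$$
at the levels below $m$. At the remaining levels $|u_\mu|\le M2^{-m/p}\le\gamma$, so (25) holds there too.

By (19), $\gamma^p\ge8C_0M^pn^{-2}$. Combining this with (10), (18), and (25), we obtain
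$$
\|K(u-v^{j+1})\|_\infty\le C_0n^{-2}M^p(2\gamma_j)^{1-p}
\le\tfrac14\gamma^p\gamma_j^{1-p}\le\tfrac14\gamma_j\le\tfrac12\gamma_{j+1}.
$$
This completes the induction.

Finally, (25) with $j=J$ and (10) give $\|u-v^{J+1}\|_2^2\le M^p(2\gamma)^{2-p}$. The last projection does not increase the error, because $\|f\|_{L^2}\le M$. ∎

The detector variable can be discretized as well.

**Corollary 1.** *Suppose that each $Y_\nu$ is recorded only through its integrals over the $4q$ intervals of length $1/q$ that partition $[-2,2]$. There is a constant $C_1$ such that the bound of Theorem 1 remains attainable whenever $q\ge C_1\varepsilon^{-1-p}$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the step functions on these intervals. Replace $y_\mu$ by $[Y,\Pi U_\mu]_n$, which can be computed from the recorded data. The variance bound (13) still holds, and the additional error is
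$$
b_\mu=[\mathcal Rf,(\Pi-\mathrm{Id})U_\mu]_n.
$$
Each $\mathcal R_\theta f$ is supported in $[-2,2]$, and its norm is at most $CM$ by (5). Also $\|\partial_sU_\mu(\theta,\cdot)\|_{L^2}\le C2^l$. Poincaré's inequality on each interval gives $|b_\mu|\le C2^m/q$ for $l<m$. Since $\kappa\ge1/p$, we have $2^m\le C\varepsilon^{-p}$. Thus (22) holds if $C_1$ is large enough. ∎

## VII. LOWER BOUNDS

The directions $\theta_1,\dots,\theta_n$ are now arbitrary. We begin with a thin ghost. Fix an integer $N>1+1/p$.

**Lemma 3.** *Let $n\ge2N$ and $T=16n$. There are a unit vector $e$ and a real smooth function $g$, supported in $|x|\le1/4$, such that $\mathcal R_{\theta_\nu}g=0$ for every $\nu$ and*
$$
\|g\|_{L^2}^2\ge\frac cT,\qquad|\nabla^jg(x)|\le\frac{CT^j}{(1+T|x\cdot e|)^N}\quad(0\le j\le R). \tag{26}
$$

*Proof.* We multiply the Fourier transform of a thin bump by two factors. An angular factor vanishes on the measured lines, and a radial factor preserves compact support.

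*The angular factor.* Let $P(\theta)$ be the positive multiple of $\prod_\nu\sin^2(\theta-\theta_\nu)$ whose maximum is one. Rotate the coordinates so that $P(0)=1$, and take $e=(1,0)$. Bernstein's inequality for trigonometric polynomials gives
$$
|P^{(j)}|\le(2n)^j. \tag{27}
$$
In particular, $P(\theta)\ge1/2$ for $|\theta|\le1/(4n)$. Moreover, $P(\arg\xi)=P_0(\xi)/|\xi|^{2n}$, where $P_0$ is a homogeneous polynomial of degree $2n$.

*The radial factor.* Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Put
$$
Q(r)=\sum_{j=0}^{4n}\chi\Big(\frac j{4n}\Big)\binom{4n}j(\sin^2r)^j(\cos^2r)^{4n-j}.
$$
This is an even trigonometric polynomial of degree at most $8n$. It takes values in $[0,1]$ and has a zero of order at least $2n$ at the origin.

If $\sin^2r\ge3/4$, then $Q(r)\ge1/2$. Indeed, by Markov's inequality, a binomial variable with $4n$ trials and success probability at least $3/4$ has more than $2n$ failures with probability at most $1/2$.

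The function $Q$ is the Bernstein polynomial of $\chi$, evaluated at $\sin^2r$. The $j$th derivative of that polynomial is bounded on $[0,1]$ by $\|\chi^{(j)}\|_{L^\infty}$. Hence each derivative of $Q$ is bounded independently of $n$. Since $2n\ge4N$, Taylor's formula gives
$$
|Q^{(j)}(r)|\le C\min(1,r^{3N}),\qquad r\ge0,\quad 0\le j\le N. \tag{28}
$$

*Definition of $g$.* Let $\varphi\ge0$ be smooth and even, with integral one and support in $[-1/16,1/16]$. Then $\hat\varphi\ge1/2$ on $[-2,2]$. Define
$$
\hat g(\xi)=T^{-1}\hat\varphi(\xi_1/T)\,\hat\varphi(\xi_2)\,Q(|\xi|/T)\,P(\arg\xi). \tag{29}
$$
This function is real and even, and it vanishes on every line $\mathbb Re_{\theta_\nu}$. So $g$ is real, and its measured projections vanish by (4).

*Support.* The function $Q(\sqrt w)/w^n$ is entire in $w$. We have $|Q(z)|\le e^{8n|\operatorname{Im}z|}$ for $z\in\mathbb C$, and
$$
\Big|\operatorname{Im}\sqrt{z_1^2+z_2^2}\Big|\le|\operatorname{Im}z|\qquad\text{for } z\in\mathbb C^2.
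$$
Therefore $Q(|\xi|/T)P_0(\xi)/|\xi|^{2n}$ extends to an entire function on $\mathbb C^2$, bounded by a polynomial in $|z|$ times $e^{|\operatorname{Im}z|/2}$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in $|x|\le1/(4\pi)$.

The function $g$ is the convolution of this distribution with $\varphi(Tx_1)\varphi(x_2)$. It is thus smooth and supported in
$$
|x|\le\frac1{4\pi}+\frac{\sqrt2}{16}<\frac14.
$$

*Norm.* On the rectangle $3T/2\le\xi_1\le2T$, $|\xi_2|\le1$, we have $|\arg\xi|\le1/T$ and $|\xi|/T\in[\pi/3,2\pi/3]$. Each of the last four factors in (29) is then at least $1/2$. The rectangle has area $T$, so $\|g\|_{L^2}^2\ge c/T$.

*Decay.* Substitute $\xi=(T\omega,\eta)$, and let $(r,\theta)$ be the polar coordinates of $(\omega,\eta/T)$. Then
$$
g(x)=\iint e^{2\pi i(Tx_1\omega+x_2\eta)}\,\hat\varphi(\omega)\hat\varphi(\eta)\,Q(r)P(\theta)\,d\omega\,d\eta. \tag{30}
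$$
Since $\partial_\omega\theta=-(\eta/T)r^{-2}$, homogeneity gives, for $j\ge1$,
$$
|\partial_\omega^j\theta|\le C_j\frac{|\eta|}Tr^{-j-1},\qquad|\partial_\omega^jr|\le C_jr^{1-j}.
$$
We apply the chain rule, using (27), (28), and $2n/T=1/8$. For $0\le j\le N$ this yields
$$
|\partial_\omega^j[P(\theta)]|\le C(1+|\eta|)^j\max(1,r^{-2j}),\qquad
|\partial_\omega^j[Q(r)]|\le C\min(1,r^{2N}).
$$
Consequently,
$$
|\partial_\omega^j[Q(r)P(\theta)]|\le C(1+|\eta|)^N,\qquad 0\le j\le N.
$$
Now differentiate (30) in $x$. The resulting integral may be estimated directly, or after $N$ integrations by parts in $\omega$. The rapid decay of $\hat\varphi$ and its derivatives absorbs all powers of $\omega$ and $\eta$. The two estimates together give the second bound in (26). ∎

**Theorem 2.** *Let $0<p<2$, and let $\mathcal F$ be as in Section III. For all $n\ge1$, all $0\le\sigma\le1/2$, all fixed directions $\theta_1,\dots,\theta_n$, and every estimator $\tilde f$ based on (11),*
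$$
\sup_{f\in\mathcal F}E\|f-\tilde f\|_{L^2}^2\ge c\Big(\sigma\sqrt{\log(1/\sigma)}+n^{-\max(2/p,\,3/2)}\Big)^{2-p}.
$$

*Proof.* It suffices to prove a lower bound for each of the two terms separately.

*The sampling term.* If $f\in\mathcal F$ is a ghost, then $f$ and $-f$ produce data with the same distribution. Every estimator then has error at least $\|f\|_{L^2}^2$ at one of them. We need a ghost in $\mathcal F$ with $\|f\|_{L^2}^2\ge c\delta_n^{2-p}$. We may assume $n\ge2N$, since a ghost for a larger set of directions is a ghost for the given ones.

Take $g,e,T$ from Lemma 3, and let $x_0$ be the center of $\Omega$. For an integer $1\le J\le T/4$, put
$$
G(x)=\sum_{j=0}^{J-1}\pm\,g(x-x_0-je/T).
$$
This is a ghost supported in $\Omega$. Averaging over the signs shows that some choice gives
$$
\|G\|_{L^2}^2\ge J\|g\|_{L^2}^2\ge cJ/T.
$$
By (26), $|\nabla^jG|\le CT^jV$ for $0\le j\le R$, where
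$$
V(x)=\Big(1+T\operatorname{dist}\big((x-x_0)\cdot e,\,[0,J/T]\big)\Big)^{1-N}.
$$
In particular, $\|G\|_{L^\infty}\le C$.

Since $(N-1)p>1$, the integral of $V^p$ over any fixed disc is at most $CJ/T$. Also, $V$ changes by at most a constant factor over distances of order $1/T$. It follows that
$$
\|G\|_{L^p}^p\le C\frac JT,\qquad\|\Delta_h^RG\|_{L^p}^p\le C\min(1,T|h|)^{Rp}\,\frac JT.
$$
By (8) and $R>\beta$,
$$
\|G\|_{B^\beta_{p,p}}^p\le CJ\,T^{\beta p-1}. \tag{31}
$$

If $p\le4/3$, take $J=1$ and $f=cT^{1/p-\beta}G$. The exponent $1/p-\beta=3/2-2/p$ is not positive. By (31), $f\in\mathcal F$ when $c$ is small, and
$$
\|f\|_{L^2}^2\ge cT^{2-4/p}\ge c\delta_n^{2-p}.
$$

If $p>4/3$, then $0<\beta p<1$. Take $J=\lceil T^{1-\beta p}/8\rceil$ and $f=cG$. Again $f\in\mathcal F$ when $c$ is small, and
$$
\|f\|_{L^2}^2\ge cT^{-\beta p}=cT^{-3(2-p)/2}\ge c\delta_n^{2-p}.
$$

*The noise term.* We use the familiar sparse-spike argument, in a form that is uniform in the directions. The minimax error cannot decrease when $\sigma$ increases, because one can add noise to the data. So we may assume that $\sigma>0$ is below a small constant.

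Put $t=c_1\sigma\sqrt{\log(1/\sigma)}$, with $c_1$ to be chosen. Fix $\vartheta$ with
$$
p/3<\vartheta<\min(p,2/3),
$$
which is possible since $p<2$. Choose $k$ such that $2^k\le t^{-\vartheta}<2^{k+1}$. There are at least $c4^k$ wavelets of level $k$ with disjoint supports in $\Omega$. From them form $N_1$ disjoint groups of $N_2$ wavelets each, where
$$
N_1=\lfloor M^p2^{-k}t^{-p}\rfloor,\qquad N_2\asymp8^kt^p.
$$
As $\sigma\to0$, we have $N_1\to\infty$ and $\log N_2\sim(3\vartheta-p)\log(1/\sigma)$.

Choose one wavelet from each group, independently and uniformly, and let $f$ be $t2^{k/2}$ times their sum. Then $\|f\|_{B^\beta_{p,p}}\le M$ and $\|f\|_{L^\infty}\le Ct2^{3k/2}$. The last quantity tends to zero, so $f\in\mathcal F$ for small $\sigma$.

Fix a group, and condition on the choices in all the other groups. By (5), $\|2^{k/2}\mathcal R_\theta\psi_\lambda\|_{L^2}\le C$ for every $\theta$. The Kullback–Leibler divergence between any two of the $N_2$ remaining distributions is therefore at most $Ct^2/\sigma^2$. For small $c_1$ this is at most $\frac14\log N_2$. By Fano's inequality, every rule misidentifies the chosen wavelet with probability at least $1/2$.

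The candidates in a group are at squared distance $2\cdot2^kt^2$ from one another. Applying the last conclusion to the nearest-candidate rule, we see that the expected squared error in the coefficients of this group is at least $2^kt^2/4$. Summing over the groups gives an average error of at least
$$
N_12^kt^2/4\ge ct^{2-p}.\qquad∎
$$

## VIII. THE NUMBER OF PROJECTIONS

Theorems 1 and 2 determine how finely the angle must be sampled.

**Corollary 2.** *Let $0<p<2$, let $\mathcal F$ be as in Section III, and let $\sigma\to0$. With a suitable fixed choice of $n=n(\sigma)$ directions, the minimax mean square error over $\mathcal F$ is $O\big((\sigma\sqrt{\log(1/\sigma)})^{2-p}\big)$ if and only if, for some $c>0$ and all small $\sigma$,*
$$
n\ge c\Big(\sigma\sqrt{\log(1/\sigma)}\Big)^{-\min(p/2,\,2/3)}.
$$
*Equally spaced directions then suffice.*

*Proof.* The condition is equivalent to $\delta_n=O(\sigma\sqrt{\log(1/\sigma)})$. Apply Theorem 1 for sufficiency and Theorem 2 for necessity. ∎

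For the phantom in [6], the estimated index is $p\approx1.32$. On that class the one-step rule (20) is rate optimal, and the necessary number of directions grows like $\sigma^{-0.66}$, up to the logarithm. For $p=1$ it grows like $\sigma^{-1/2}$. With noise-free data, the optimal squared error from $n$ projections has order $n^{2-4/p}$ for $p\le4/3$, and $n^{-3(2-p)/2}$ for $p\ge4/3$.

The results have the following limits. They concern the planar Radon transform, whereas the full-data analysis in [6] covers other homogeneous operators and rougher wavelets. The method uses $p$, $M$, and $\sigma$. The lower bound is for directions fixed in advance, and does not cover errors averaged over a random design. We do not claim that the number of detector intervals in Corollary 1 is optimal, and we have not determined the rate for $p>4/3$ without a uniform bound on the images.
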